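# How Effective Are Local Updates? The Worst-Case Error of Local SGD under Data Heterogeneity and Smoothness

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

When training data is spread over many machines, communication often costs more than computation. Local SGD, or Federated Averaging [1], responds by letting each of $M$ machines take $K$ stochastic gradient steps in each of $R$ communication rounds. The machines drift apart during these steps, and the theory of the method is largely about the price of that drift.

Patel's thesis [2] studies this price through four quantities:

- the distance $\zeta_\star$ between the machines' optima;
- their distance $\phi_\star$ to the global optimum;
- the second-order heterogeneity $\tau$;
- the third-order smoothness $Q$.

Its central guarantees [2, Theorems 5, 7 and 9] bound the error of the final iterate on strongly convex problems, without assuming uniformly similar gradients. They require a minimum number of rounds and have no matching lower bounds. The most general one also needs fourth moments of the noise and does not recover the quadratic rate when $Q=0$.

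This paper determines the worst-case iterate error in that setting, up to universal constants.

### 1.1 Contributions of this Paper

- **A tight characterization.** Theorem 1 gives matching upper and lower bounds in all the problem parameters. It holds separately for each admissible pair of inner and outer step-sizes, and it loses no logarithmic factors.

- **Faster rates from weaker assumptions.** Corollary 1 improves all three guarantees above. It needs only bounded variance and no minimum number of rounds. Every term that multiplies $\tau$ by the noise disappears.

- **Separate roles for $\zeta_\star$, $\phi_\star$ and $Q$.** The thesis asks for lower bounds that distinguish $\zeta_\star$ from $\phi_\star$ and that depend on $Q$. It also asks whether higher noise moments can hurt Local SGD [2, Section 3.3.1]. We answer these questions for the strongly convex iterate error.

- **A dichotomy for communication.** With unlimited local computation, either one round suffices or Local SGD needs the same order of rounds as mini-batch SGD. Corollary 2 locates the threshold up to a constant.

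### 1.2 An Outline of the Results

Section 2 gives the setting and the main theorem. Section 3 presents the lower bounds, with the constructions in Appendix A. Section 4 analyzes the fixed point of the noiseless method. Section 5 adds noise and derives the corollaries.

### 1.3 Relevant References

The closest work is [2], which builds on [3]. Patel et al. [4] have since proved nearly tight function-value bounds for general convex objectives, in terms of $\tau$ and the gradient dissimilarity at the optimum. Our results concern the strongly convex class and are complementary to theirs. Classical analyses without $\tau$ or $Q$ include [5, 6, 7].

The view of local updates as a contraction toward a biased fixed point goes back to [8, 9]. Wang et al. [10] extend it to stochastic gradients. They split the error into four parts as we do, but leave the heterogeneity part as a parameter, the average drift at the optimum. Mangold et al. [11] bound the bias and expand it to first order in the step-size. They also show that noise creates no bias on quadratics. M. Wang [12] studies the fixed point for quadratics under gradient dissimilarity.

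Yuan and Ma [13] exploit $Q$ in the homogeneous setting. Glasgow et al. [14] identify the bias of SGD relative to gradient descent as the obstacle there, and find its order in $Q$ for small $Q$.

To our knowledge, no earlier work determines the joint worst-case dependence on these parameters.

## 2 Formal Setting and the Main Result

We minimize $F=\operatorname{avg}_m F_m$, where $\operatorname{avg}_m=\frac1M\sum_{m=1}^M$. Let $x^\star$ and $x_m^\star$ be the minimizers of $F$ and $F_m$. Throughout, $M,K\ge2$ and $\kappa:=H/\mu\ge2$. The symbols $\lesssim,\gtrsim,\asymp$ hide only universal constants.

### 2.1 Restrictions on the Problem Class

**Assumption 1 (Regularity).** Each $F_m$ is twice continuously differentiable with $\mu I\preceq\nabla^2F_m\preceq HI$, and $\nabla^2F_m$ is $Q$-Lipschitz. Also $\|x^\star\|\le B$. We allow $Q=\infty$.

**Assumption 2 (Noise).** Stochastic gradients are unbiased and have variance at most $\sigma^2$ at every point. Samples are independent across machines and steps.

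**Assumption 3 (Heterogeneity).** For all $x,m,n$ we have $\|\nabla^2F_m(x)-\nabla^2F_n(x)\|\le\tau$. Moreover,
$$\operatorname{avg}_{m,n}\|x_m^\star-x_n^\star\|^2\le\zeta_\star^2,\qquad \operatorname{avg}_m\|x_m^\star-x^\star\|^2\le\phi_\star^2 .$$

By the triangle inequality we may and do take $\zeta_\star\le2\phi_\star$. The thesis defines these two quantities through fourth moments, which is a stronger requirement. Our hard instances satisfy the bounds for every $m$ and $n$, so the results hold under either definition.

We use these standard facts [15]. A convex $H$-smooth function $f$ satisfies
$$\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge\tfrac1H\|\nabla f(x)-\nabla f(y)\|^2,\qquad \|\nabla f\|^2\le2H(f-\inf f).$$
The first inequality is called co-coercivity. A $\mu$-strongly convex $f$ satisfies $\|\nabla f\|^2\ge2\mu(f-\inf f)$. We also use $1-e^{-a}\ge\frac12\min\{1,a\}$ for $a\ge0$.

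### 2.2 The Algorithm and Notation

Local SGD starts at $x_0=0$. In each round, machine $m$ takes $K$ SGD steps of size $\eta$ from $x_r$ and reaches $X_K^m$. The server then sets
$$x_{r+1}=(1-\beta)x_r+\beta\operatorname{avg}_mX_K^m .$$
Vanilla Local SGD is the case $\beta=1$. Define
$$\gamma=1-\eta\mu,\qquad \rho=\gamma^K,\qquad \rho_\beta=1-\beta(1-\rho),$$
$$\nu=\min\{1,\eta KH\},\qquad t=\min\{\eta K,1/\mu\},\qquad L=\min\{H,1/t\}.$$

We call $(\eta,\beta)$ *admissible* if $0<\eta\le1/H$ and $0<\beta\le1/\nu$. In that case $\mu t/2\le1-\rho\le\mu t\le\nu$, so $\rho_\beta\in[0,1)$. The range of $\beta$ is maximal up to a constant, since for $\beta\ge4/\nu$ the method makes no progress on $\frac H2(x-B)^2$.

Two lengths describe how far the machines drift apart within a round:
$$\delta_\sigma=\sigma\sqrt{\eta t},\qquad \delta_\zeta=\nu\,\zeta_\star .$$
The corresponding biases are
$$N=\min\Big\{\frac{Q\delta_\sigma^2}{\mu},\ \delta_\sigma\sqrt{\frac L\mu}\Big\},\qquad 
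Z=\min\Big\{\frac{\tau\delta_\zeta+Q\delta_\zeta^2}{\mu},\ \sqrt\kappa\,\delta_\zeta,\ \phi_\star+\frac{\zeta_\star}{\sqrt{\mu t}}\Big\}.$$

### 2.3 The Worst-Case Error

Let $\mathrm{Err}(\eta,\beta)$ be the supremum of $(\mathbb E\|x_R-x^\star\|^2)^{1/2}$ over all instances, in any dimension, that satisfy Assumptions 1–3.

**Theorem 1 (Worst-Case Error of Local SGD).** *For every admissible $(\eta,\beta)$ and every $R\ge1$,*
$$\rho_\beta^RB\ \le\ \mathrm{Err}(\eta,\beta)\ \le\ \rho_\beta^RB+\sigma\sqrt{\frac{2\beta\eta}{\mu M}}+N+10Z. \tag{1}$$
*There is a universal constant $c\in(0,1)$ such that, whenever $\rho_\beta^R\le1/2$,*
$$\mathrm{Err}(\eta,\beta)\ \ge\ c\Big(\rho_\beta^RB+\sigma\sqrt{\frac{\beta\eta}{\mu M}}+N+Z\Big). \tag{2}$$

**Remark 1 (Min-Max Error).** If $\rho_\beta^R>1/2$, the error is at least $B/2$. On the other hand, the upper bound in (1) tends to $B$ as $\eta\to0$ with $\beta=1$. So Theorem 1 also gives the error under the best admissible tuning. Up to constants, it is the smaller of $B$ and the infimum of the bracket in (2) over admissible pairs with $\rho_\beta^R\le1/2$.

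## 3 Optimization Lower Bounds

We prove (2) with a separate instance for each term. In this section and in Appendix A, $(\eta,\beta)$ is admissible and $\rho_\beta^R\le1/2$.

**Outline and Relevant References.** The two bias terms come from coupling a flat coordinate $s$ to a stiffer block $y$. Our quadratic coupling tilts the stiff direction differently on each machine, in the spirit of the rotated instances of [2, 3]. Our non-quadratic coupling uses the known tendency of local noise to push iterates toward flatter regions [16].

**Proposition 1 (Initial Error and Variance).** *We have $\mathrm{Err}\ge\rho_\beta^RB$ and $\mathrm{Err}^2\ge\frac{3\beta\eta\sigma^2}{16\mu M}$. The first bound does not need $\rho_\beta^R\le1/2$.*

*Proof.* For the first bound, give every machine $\frac\mu2(x-B)^2$ with exact gradients.

For the second, give every machine $\frac\mu2x^2$ with additive noise $\pm\sigma$. Then $x_{r+1}$ equals $\rho_\beta x_r$ plus independent centered noise of variance
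$$\frac{\beta^2\eta^2\sigma^2}{M}\cdot\frac{1-\rho^2}{1-\gamma^2}\ \ge\ (1-\rho_\beta)\frac{\beta\eta\sigma^2}{2\mu M}.$$
Multiply this by $\sum_{r<R}\rho_\beta^{2r}\ge\frac{3}{8(1-\rho_\beta)}$. ∎

The following picture motivates the other instances. Suppose one machine has the cross term $-hsy$ and another has $+hsy$. These terms cancel in $F$. But if the machines drift to $y=d$ and $y=-d$, both push $s$ upward with force $hd$. The curvature $\mu$ balances this force at $s\approx hd/\mu$.

Second-order heterogeneity permits $h\approx\tau$. A coupling shared by all machines that behaves like $-Qsy^2$ gives the same effect with $h\approx Qd$. In both cases, convexity limits $h$ to about $\sqrt{\mu\Lambda}$, where $\Lambda$ is the curvature in $y$.

**Proposition 2 (Bias due to Noise).** *There is a homogeneous instance, with additive noise of norm exactly $\sigma$, on which $\mathbb E\|x_R-x^\star\|^2\gtrsim N^2$.*

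**Proposition 3 (Bias due to Heterogeneity).** *There is a noiseless instance in $\mathbb R^5$ on which $\|x_R-x^\star\|\gtrsim Z$.*

Both are proved in Appendix A. The largest of four terms is at least their average, so Propositions 1–3 give (2).

**Remark 2 ($\zeta_\star$ versus $\phi_\star$).** When $\eta KH\le1$, the last entry of $Z$ is inactive and $\phi_\star$ plays no role. When $\eta K\mu\ge1$ and $\tau\ge\sqrt{\mu H}$, we have $Z\asymp\min\{\sqrt\kappa\,\zeta_\star,\phi_\star\}$.

The worst-case bias is also not monotone in the amount of local work. For $\phi_\star\asymp\zeta_\star$ and $\tau\ge\sqrt{\mu H}$, it rises to order $\sqrt\kappa\,\zeta_\star$ at $\eta K=1/H$. It then falls to order $\zeta_\star$ at $\eta K=1/\mu$.

**Remark 3 (Higher Moments of the Noise).** The upper bound uses only the variance, while the hard instances have bounded noise. Higher moments therefore change the worst-case error by at most a constant factor.

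## 4 The Fixed Point of Local SGD beyond Quadratics

The map $T_m(x)=x-\eta\nabla F_m(x)$ is $\gamma$-Lipschitz. Hence $\operatorname{avg}_mT_m^K$ is a contraction with a unique fixed point $x_\infty$, which does not depend on $\beta$. This section bounds its distance to $x^\star$.

**Outline and Relevant References.** The thesis bounds this distance for quadratics, using a closed form. We instead control the consensus error along the periodic orbit through $x_\infty$. Step 2 uses the fact that gradient descent paths are self-contracted [17], which we reprove. The Taylor estimate in Step 4 follows [3, 13].

**Proposition 4 (Fixed-Point Discrepancy).** *We have $\|x_\infty-x^\star\|\le5Z$ and*
$$F(x_\infty)-F(x^\star)\le\min\Big\{\frac{(3\tau\delta_\zeta+\frac92Q\delta_\zeta^2)^2}{2\mu},\ \frac92H\delta_\zeta^2\Big\}. \tag{3}$$

*Proof.* Define
$$\bar x^\star=\operatorname{avg}_mx_m^\star,\qquad \zeta^2=\operatorname{avg}_m\|x_m^\star-\bar x^\star\|^2\le\zeta_\star^2/2,\qquad \Gamma=F(x^\star)-\operatorname{avg}_mF_m(x_m^\star)\ge0 .$$
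Smoothness of each $F_m$ around $x_m^\star$ gives $F(\bar x^\star)-F(x^\star)+\Gamma\le H\zeta^2/2$. Therefore
$$\Gamma\le H\zeta^2/2,\qquad\|\bar x^\star-x^\star\|^2\le\kappa\zeta^2. \tag{4}$$
Write $y_k^m=T_m^k(x_\infty)$, $\Delta_k^2=\operatorname{avg}_m\|y_k^m-x_\infty\|^2$ and $E=F(x_\infty)-F(x^\star)$.

*Step 1: The end of the round.* The vectors $a_m=y_K^m-x_m^\star$ have mean $a=x_\infty-\bar x^\star$. They satisfy $\|a_m\|\le\rho\|x_\infty-x_m^\star\|$. Squaring and averaging gives
$$\|a\|^2+\operatorname{avg}_m\|a_m-a\|^2\le\rho^2(\|a\|^2+\zeta^2).$$
This has two consequences. First, $\|a\|^2\le\zeta^2/(1-\rho^2)\le\zeta_\star^2/(\mu t)$. Since $\|\bar x^\star-x^\star\|\le\phi_\star$,
$$\|x_\infty-x^\star\|\le\phi_\star+\zeta_\star/\sqrt{\mu t}. \tag{5}$$
Second, $\operatorname{avg}_m\|a_m-a\|^2\le\zeta^2$. Since $y_K^m-x_\infty=(a_m-a)+(x_m^\star-\bar x^\star)$, we get $\Delta_K\le2\zeta$.

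*Step 2: Inside the round.* Fix $m$ and drop it from $y_k^m$. The descent lemma gives $\eta\|\nabla F_m(y_k)\|^2\le2(F_m(y_k)-F_m(y_{k+1}))$. Together with convexity, this yields for $k<K$
$$\|y_{k+1}-y_K\|^2\le\|y_k-y_K\|^2-2\eta\big(F_m(y_{k+1})-F_m(y_K)\big)\le\|y_k-y_K\|^2 .$$
Thus $\|y_k-y_0\|\le2\|y_K-y_0\|$. It follows that $\Delta_k\le4\zeta\le3\zeta_\star$ for all $k\le K$.

*Step 3: Short rounds.* For any $y$, smoothness and convexity give
$$F_m(x_\infty)-F_m(x^\star)\le\langle\nabla F_m(y),x_\infty-x^\star\rangle+\tfrac H2\|y-x_\infty\|^2 .$$
Take $y=y_k^m$ and average over $m$ and $k<K$. The fixed-point equation says that these gradients sum to zero. Hence
$$E\le\frac H{2K}\sum_{k<K}\Delta_k^2. \tag{6}$$
Because $T_m$ is a contraction, successive steps do not increase in length. So
$$\Delta_k^2\le\eta^2k^2\operatorname{avg}_m\|\nabla F_m(x_\infty)\|^2\le2H\eta^2k^2(E+\Gamma).$$
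If $\eta KH\le1$, then (6) gives $E\le(E+\Gamma)/3$, that is, $E\le\Gamma/2$. By (4), we then have $\Delta_k\le\eta KH\zeta_\star$. Combining this with Step 2, in all cases
$$\Delta_k\le3\delta_\zeta\qquad(0\le k\le K). \tag{7}$$
Now (6) gives the second bound in (3).

*Step 4: Using $\tau$ and $Q$.* Let $\bar y_k=\operatorname{avg}_my_k^m$ and $d_m=y_k^m-\bar y_k$. Then $\operatorname{avg}_md_m=0$ and $\operatorname{avg}_m\|d_m\|^2\le\Delta_k^2$. Expanding each $\nabla F_m$ at $\bar y_k$ gives
$$\big\|\operatorname{avg}_m\nabla F_m(y_k^m)-\nabla F(\bar y_k)\big\|\le\big\|\operatorname{avg}_m\big(\nabla^2F_m(\bar y_k)-\nabla^2F(\bar y_k)\big)d_m\big\|+\tfrac Q2\Delta_k^2 .$$
By (7), this is at most $g:=3\tau\delta_\zeta+\frac92Q\delta_\zeta^2$.

So $\bar y_k$ follows gradient descent on $F$ with gradient errors of norm at most $g$. Since $\eta\le1/H$,
$$F(\bar y_{k+1})\le F(\bar y_k)-\tfrac\eta2\|\nabla F(\bar y_k)\|^2+\tfrac\eta2g^2 .$$
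Strong convexity then gives
$$F(\bar y_{k+1})-F(x^\star)\le\gamma\big(F(\bar y_k)-F(x^\star)\big)+\eta g^2/2 .$$
As $\bar y_0=\bar y_K=x_\infty$, we obtain $E\le\rho E+(1-\rho)g^2/(2\mu)$. This proves (3).

Finally, (3), (5) and $\|x_\infty-x^\star\|^2\le2E/\mu$ give $\|x_\infty-x^\star\|\le5Z$. ∎

## 5 Local SGD Analysis around the Fixed Point

The consensus bound (7) does not involve the current iterate error, so there are no coupled recursions to solve. It remains to compare each stochastic local run with the periodic orbit.

**Outline and Relevant References.** As in [10, 14], we separate the mean of a local run from its fluctuations. The fluctuations average out across machines. We show that the mean contracts toward the ball of radius $N$ around $x_\infty$. The argument for $\beta>1$ is a stochastic version of the fact that compositions of averaged maps are averaged [18].

### 5.1 One Round on One Machine

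We write $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$.

**Lemma 1.** *Fix $m$ and two points $x,y$. Let $X_k$ be SGD on $F_m$ started at $x$, and let $y_k=T_m^k(y)$. Put $e=x-y$ and $w=\mathbb EX_K-y_K$. For admissible $(\eta,\beta)$,*
$$\operatorname{Var}X_K\le(1-\rho^2)\frac{\eta\sigma^2}\mu,\qquad \|(1-\beta)e+\beta w\|\le N+\rho_\beta(\|e\|-N)_+ . \tag{8}$$

*Proof.* The noise is conditionally centered and $T_m$ is $\gamma$-Lipschitz. Hence $\operatorname{Var}X_{k+1}\le\gamma^2\operatorname{Var}X_k+\eta^2\sigma^2$. Since $1-\gamma^2\ge\eta\mu$, the first claim follows. The same recursion gives
$$\operatorname{Var}X_k\le\eta^2\sigma^2\min\{K,1/(\eta\mu)\}=\delta_\sigma^2\qquad(k\le K).$$
It also holds for $\mathbb E\|X_k-y_k\|^2$. By Jensen's inequality,
$$\|w\|^2\le\rho^2\|e\|^2+(1-\rho^2)\frac{\delta_\sigma^2}{\mu t}. \tag{9}$$

It suffices to prove the second claim with each of $N_1=Q\delta_\sigma^2/\mu$ and $N_2=\delta_\sigma\sqrt{L/\mu}$ in place of $N$. We use that, for $\theta\in[0,1]$ and $a,n\ge0$,
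$$\max\Big\{\theta a+(1-\theta)n,\ \sqrt{\theta^2a^2+(1-\theta^2)n^2}\Big\}\le n+\theta(a-n)_+ . \tag{10}$$
This is clear for $a\le n$. For $a>n$, the first entry equals the right side. The square of the second entry is smaller than the square of the right side by $2\theta(1-\theta)n(a-n)$.

*Step 1: A recursion for the mean.* Define
$$\tilde H=H-\mu,\qquad w_k=\mathbb EX_k-y_k,\qquad G_k=\nabla F_m(X_k)-\nabla F_m(y_k)-\mu(X_k-y_k),\qquad p_k=\mathbb EG_k .$$
Then $w_{k+1}=\gamma w_k-\eta p_k$. Co-coercivity for $F_m-\frac\mu2\|\cdot\|^2$ gives
$$\begin{aligned}\langle p_k,w_k\rangle&=\mathbb E\langle G_k,X_k-y_k\rangle-\mathbb E\langle G_k-p_k,X_k-\mathbb EX_k\rangle\\
&\ge\frac{\|p_k\|^2+\operatorname{Var}G_k}{\tilde H}-\delta_\sigma\sqrt{\operatorname{Var}G_k}\ \ge\ \frac{\|p_k\|^2}{\tilde H}-\frac{\tilde H\delta_\sigma^2}4 .\end{aligned}$$
Since $\eta\tilde H\le\gamma$, it follows that
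$$\|w_{k+1}\|^2\le\gamma^2\|w_k\|^2-\frac{\gamma\eta}{\tilde H}\|p_k\|^2+\eta H\delta_\sigma^2 .$$
Unroll this inequality, and apply Cauchy–Schwarz to $p:=\rho e-w=\eta\sum_{k<K}\gamma^{K-1-k}p_k$. The result is
$$\|w\|^2\le\rho^2\|e\|^2-\frac{\gamma}{\eta K\tilde H}\|p\|^2+(1-\rho^2)\kappa\delta_\sigma^2. \tag{11}$$

*Step 2: The claim for $N_2$ when $\beta\le1$.* By (9), (11) and (10), we have $\|w\|\le N_2+\rho(\|e\|-N_2)_+$. Take a convex combination of this with $\|e\|\le N_2+(\|e\|-N_2)_+$.

*Step 3: The claim for $N_2$ when $\beta>1$.* Admissibility now gives $\beta\eta KH\le1$. Thus $N_2^2=\kappa\delta_\sigma^2$, and
$$\rho\ge\rho_\beta\ge1-\beta\eta K\mu\ge\beta\eta K\tilde H .$$
Substitute $w=\rho e-p$ in (11) and use $\gamma\ge\rho$ to get
$$2\langle e,p\rangle\ge\frac{\|p\|^2}{\eta K\tilde H}-\frac{1-\rho^2}\rho N_2^2 .$$
We have $(1-\beta)e+\beta w=\rho_\beta e-\beta p$. The last two displays give
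$$\|\rho_\beta e-\beta p\|^2\le\rho_\beta^2\|e\|^2+(1-\rho_\beta)\Big(\frac{\rho_\beta}\rho+\rho_\beta\Big)N_2^2\le\rho_\beta^2\|e\|^2+(1-\rho_\beta^2)N_2^2 .$$
Now apply (10).

*Step 4: The claim for $N_1$.* Applied with exact gradients, Steps 2 and 3 show that $(1-\beta)I+\beta T_m^K$ is $\rho_\beta$-Lipschitz.

Expand $\nabla F_m$ at $\mathbb EX_k$. The linear term has mean zero, so
$$\|\mathbb EX_{k+1}-T_m(\mathbb EX_k)\|\le\eta Q\delta_\sigma^2/2 .$$
Summing these errors with the contraction factors gives $\|\mathbb EX_K-T_m^K(x)\|\le(1-\rho)N_1$. Therefore
$$\|(1-\beta)e+\beta w\|\le\rho_\beta\|e\|+(1-\rho_\beta)N_1,$$
and (10) finishes the proof. ∎

### 5.2 Putting It Together

*Proof of the upper bound in Theorem 1.* Let $e_r=x_r-x_\infty$. Let $V(e)=(\|e\|-N)_+^2$, the squared distance from $e$ to the ball of radius $N$ at the origin. Every square-integrable $Y$ satisfies
$$\mathbb EV(Y)\le V(\mathbb EY)+\operatorname{Var}Y .$$
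To see this, compare $Y$ with the projection of $\mathbb EY$ onto the ball.

Condition on $x_r$, and apply Lemma 1 on each machine with $x=x_r$ and $y=x_\infty$. Write $w^m$ for the vector $w$ on machine $m$. Since $\operatorname{avg}_my_K^m=x_\infty$, the conditional mean of $e_{r+1}$ is $\operatorname{avg}_m[(1-\beta)e_r+\beta w^m]$. The machines are conditionally independent, so (8) gives
$$\mathbb E[V(e_{r+1})\mid x_r]\le\rho_\beta^2V(e_r)+\beta^2(1-\rho^2)\frac{\eta\sigma^2}{\mu M}\le\rho_\beta^2V(e_r)+(1-\rho_\beta^2)\frac{2\beta\eta\sigma^2}{\mu M}.$$
Unroll this recursion and use $\|e\|\le N+\sqrt{V(e)}$:
$$\big(\mathbb E\|x_R-x_\infty\|^2\big)^{1/2}\le\rho_\beta^R\|x_\infty\|+\sigma\sqrt{\frac{2\beta\eta}{\mu M}}+N. \tag{12}$$
Proposition 4 gives $\|x_\infty-x^\star\|\le5Z$ and hence $\|x_\infty\|\le B+5Z$. This proves (1). ∎

### 5.3 Convergence Rates

**Corollary 1 (Vanilla Local SGD).** *Let $\ell\ge1$, $\beta=1$ and $\eta=\min\{\frac1H,\frac\ell{\mu KR}\}$. Put $\zeta_R=\zeta_\star\min\{1,\kappa/R\}$. For every $R\ge1$,*
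$$\begin{aligned}\mathbb E\|x_R-x^\star\|^2\lesssim{}&\big(e^{-2KR/\kappa}+e^{-2\ell}\big)B^2+\frac{\ell\sigma^2}{\mu^2MKR}\\
&+\ell^4\min\Big\{\frac{Q^2\sigma^4}{\mu^6K^2R^4},\ \frac{\kappa\sigma^2}{\mu^2KR^2},\ \frac{\sigma^2}{\mu^2KR}\Big\}\\
&+\ell^4\min\Big\{\frac{\tau^2\zeta_R^2+Q^2\zeta_R^4}{\mu^2},\ \kappa\zeta_R^2,\ \phi_\star^2+\Big(R+\frac\kappa K\Big)\zeta_\star^2\Big\}.\end{aligned}$$

*Proof.* In (1), use $t\le\eta K\le\ell/(\mu R)$, $\delta_\zeta\le\ell\zeta_R$ and $1/(\mu t)\le R+\kappa/K$. ∎

**Remark 4 (Comparison to Existing Results).** Take $\ell$ logarithmic in the target accuracy, as in [2]. The table lists the terms beyond the exponential term and $\sigma^2/(\mu^2MKR)$, without logarithms. Its last column weakens Corollary 1 to make the comparison direct.

| Setting | Requirement in [2] | Terms in [2] | Terms here, for every $R$ |
|---|---|---|---|
| $Q=\infty$ (Theorem 5) | $R\gtrsim\frac{\kappa\tau}\mu$ | $\frac{\kappa^4\zeta_\star^2}{R^2}+\frac{\kappa^2\sigma^2}{\mu^2KR^2}+\frac{\kappa^2\tau^2\phi_\star^2}{\mu^2R^2}+\frac{\kappa^2\tau^2\sigma^2}{\mu^4KR^3}$ | $\kappa\zeta_R^2+\frac{\kappa\sigma^2}{\mu^2KR^2}$ |
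| $Q=0$ (Theorem 7) | $R\gtrsim\frac{\tau^2}{\mu^2}$ | $\frac{\kappa^2\tau^2\zeta_\star^2}{\mu^2R^2}+\frac{\tau^4\phi_\star^2}{\mu^4R^2}+\frac{\tau^2\sigma^2}{\mu^4KR^2}+\frac{\tau^4\sigma^2}{\mu^6KR^3}$ | $\min\{\frac{\tau^2}{\mu^2},\kappa\}\,\zeta_R^2$ |
| General $Q$ (Theorem 9) | at least $R\gtrsim\frac{\kappa^2\tau}\mu$, and fourth moments | at least $\frac{\kappa^6\zeta_\star^2}{R^2}+\frac{\kappa^4\sigma^2}{\mu^2KR^2}$, even if $\tau=Q=0$ | $\frac{\tau^2\zeta_R^2+Q^2\zeta_R^4}{\mu^2}+\frac{Q^2\sigma^4}{\mu^6K^2R^4}$, or the first row if smaller |

The thesis suggests that the first term of its quadratic rate is tight. For $\beta=1$ and $\eta\asymp1/(\mu KR)$, Theorem 1 shows that this term has the right order precisely when $R\gtrsim\kappa$ and $\tau\lesssim\sqrt{\mu H}$.

**Remark 5 (Function Values).** Smoothness gives
$$F(x_R)-F(x^\star)\le2\big(F(x_\infty)-F(x^\star)\big)+H\|x_R-x_\infty\|^2 .$$
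So (3) and (12) yield a last-iterate function-value bound in terms of $\tau$, $Q$ and $\zeta_\star$. We do not claim that it is sharp. Its variance term is $\kappa$ times the one obtained for averaged iterates in [2, Theorems 6 and 8].

### 5.4 Communication Complexity

Let $R(\epsilon)$ be the least $R$ for which some $K\ge2$ and some admissible $(\eta,\beta)$ give $\mathrm{Err}\le\epsilon$. Let $R_1(\epsilon)$ be the same quantity with $\beta=1$. Define
$$W=\min\Big\{\frac{\tau\zeta_\star+Q\zeta_\star^2}\mu,\ \sqrt\kappa\,\zeta_\star,\ \phi_\star\Big\},\qquad 
A=\min\Big\{\frac{\tau\zeta_\star}{\mu\epsilon}+\zeta_\star\sqrt{\frac Q{\mu\epsilon}},\ \frac{\sqrt\kappa\,\zeta_\star}\epsilon\Big\}.$$

**Corollary 2 (One Round or Order $\kappa$ Rounds).** *Let $0<\epsilon\le B/2$, and let $c$ be the constant in Theorem 1.*

1. *If $\epsilon\ge60W$, then $R(\epsilon)=R_1(\epsilon)=1$.*
2. *If $\epsilon<cW$, then $R(\epsilon)\asymp\kappa\ln(B/\epsilon)$ and $R_1(\epsilon)\asymp A\kappa\ln(B/\epsilon)$.*

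*Proof.* For part 1, take $R=\beta=1$ and $\eta=1/(H\sqrt K)$, and let $K\to\infty$. The upper bound in (1) tends to at most $30W\le\epsilon/2$.

For part 2, note that $\epsilon<W$ implies $A\ge1$. When $\nu<1$, the last entry of $Z$ is inactive. Comparing the other two entries with $A$ gives two facts:

- If $\nu A\le1$, then $Z\le\nu A\epsilon$.
- If $Z\le C\epsilon$ for some $C\ge1$, then $\nu A\le2C$.

For the upper bounds, take $\eta KH=\nu=1/(40A)$, so that $10Z\le\epsilon/4$. Take $\beta=1/\nu$ for $R(\epsilon)$ and $\beta=1$ for $R_1(\epsilon)$. For large $K$, the two noise terms in (1) sum to at most $\epsilon/4$. Since $1-\rho_\beta\ge\beta\nu/(2\kappa)$, it suffices to have $R\ge\frac{2\kappa}{\beta\nu}\ln\frac{2B}\epsilon$.

For the lower bounds, suppose $\mathrm{Err}\le\epsilon$. Then $\rho_\beta^R\le\epsilon/B\le1/2$, so (2) gives $Z\le\epsilon/c<W$. This forces $\nu<1$, and hence $\nu\le2/(cA)$.

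Moreover $1-\rho_\beta\le\beta\nu/\kappa\le1/2$, so $\rho_\beta\ge e^{-2\beta\nu/\kappa}$. Therefore $R\ge\frac\kappa{2\beta\nu}\ln\frac B\epsilon$. To conclude, use $\beta\nu\le1$ in general, and $\beta\nu\le2/(cA)$ when $\beta=1$. ∎

**Remark 6 (When Local Updates Help).** With unlimited batch size, mini-batch SGD with step-size $1/H$ needs order $\kappa\ln(B/\epsilon)$ rounds. So, up to constants, Local SGD with unlimited $K$ beats it in the worst case exactly when one-shot averaging already succeeds. Small $\tau$ and $Q$ help by lowering the threshold $W$.

## 6 Conclusion

On strongly convex problems, the worst-case error of Local SGD is the sum of an initial error, a variance, a bias due to noise and a bias due to heterogeneity. We have determined each of them up to a universal constant. Second-order heterogeneity enters only the last term, while third-order smoothness enters both biases.

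**Outlook and Open Problems.** Our characterization concerns the last iterate, the distance to the optimum and constant step-sizes. It does not give sharp function-value rates or cover step-size schedules. The instance in Proposition 2 is high-dimensional, and we have not shown that the same bound is attained in a fixed dimension.

## Appendix A Additional Details for Section 3

In this appendix, $s$ is the first coordinate of the iterate, and every instance has $x^\star=0$. Call a local step $k\in\{0,\dots,K-1\}$ *late* if $k\ge\lfloor K/2\rfloor$. Late steps satisfy $k\ge K/3$.

### A.1 Some Technical Lemmas

**Lemma 2 (Accumulating Drift).** *Let $b\ge0$. Suppose that a round starts with $s\ge0$, and that on every machine*
$$s_{k+1}\ge(1-2\eta\mu)s_k+\eta b\,\mathbf 1\{k\text{ is late}\}. \tag{13}$$
*Then $s\ge0$ throughout the round and after the server update. If (13) holds in all $R$ rounds, the first coordinate of $x_R$ is at least $b/(8\mu)$.*

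*Proof.* We have $1-2\eta\mu\ge0$. Put $\rho'=1-\beta(1-(1-2\eta\mu)^K)$. Since $1-(1-2\eta\mu)^K\le\min\{1,2\eta\mu K\}\le\nu$, we get $0\le\rho'\le\rho_\beta$.

The weights $\eta(1-2\eta\mu)^{K-1-k}$ are nondecreasing in $k$, so the late steps carry at least half of their sum. A round that starts at $s$ therefore ends at a value of at least $\rho's+(1-\rho')b/(4\mu)$. After $R$ rounds, the value is at least $(1-\rho_\beta^R)b/(4\mu)\ge b/(8\mu)$. ∎

Both constructions use parameters
$$\Lambda\in[\mu,H],\qquad d>0,\qquad 0<h\le\frac{\sqrt{\mu\Lambda}}{200},\qquad\lambda=\frac\Lambda{100},\qquad D=\frac{\lambda d}h .$$
These satisfy
$$h\le\lambda/2,\qquad h^2\le\mu\lambda/400,\qquad D\ge2d,\qquad hd\le\mu D/400. \tag{14}$$

The cubic $-sy^2$ is not convex, so we replace it by a smoothed cone. Let $\psi(v)=\|v\|$ for $\|v\|\ge1$, and $\psi(v)=(3+6\|v\|^2-\|v\|^4)/8$ otherwise. Define
$$C(s,y)=\lambda D^2\,\psi\big(2+s/D,\ y/D\big)-\lambda Ds .$$

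**Lemma 3 (The Cone).** *In any dimension, $0\preceq\nabla^2C\preceq\frac32\lambda I$, and $\nabla^2C$ is $(3h/d)$-Lipschitz. For $s\ge-D$, the following hold.*

1. *$\nabla_yC=\lambda'y$ for a scalar $\lambda'=\lambda'(s,\|y\|)\in[0,\lambda]$.*
2. *The force $P=-\partial_sC$ depends only on $s$ and $\|y\|$. It is nonincreasing in $s$ and nondecreasing in $\|y\|$.*
3. *$0\le P\le\frac{h\|y\|^2}{2d}$. If $|s|\le D$ and $\|y\|\le D$, then $P\ge\frac{h\|y\|^2}{20d}$.*

*Proof.* Inside the unit ball, $\nabla^2\psi(v)=\frac{3-\|v\|^2}2I-vv^\top$. Outside it, $\nabla^2\psi(v)=(I-uu^\top)/\|v\|$ with $u=v/\|v\|$. The two expressions agree on the sphere, and their eigenvalues lie in $[0,3/2]$.

Along a unit direction, their derivatives have norm at most $3$ and $2$, respectively. So $\nabla^2\psi$ is $3$-Lipschitz. Rescaling gives the claims about $\nabla^2C$.

For $s\ge-D$, put $\alpha=2+s/D\ge1$ and $n=(\alpha^2+\|y\|^2/D^2)^{1/2}$. Then
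$$\nabla_yC=\frac{\lambda y}n,\qquad P=\lambda D\Big(1-\frac\alpha n\Big)=\frac hd\cdot\frac{\|y\|^2}{n(n+\alpha)} .$$
We always have $n(n+\alpha)\ge2$. If $|s|,\|y\|\le D$, then $n(n+\alpha)\le\sqrt{10}(\sqrt{10}+3)<20$. ∎

### A.2 Proof of Proposition 2

We may assume $N>0$. Choose
$$\Lambda=L,\qquad d=\delta_\sigma/3,\qquad h=\min\{Qd/3,\ \sqrt{\mu L}/200\},\qquad J=(MKR)^2 .$$
Give every machine the objective
$$F(s,y)=\tfrac\mu2\big(s^2+\|y\|^2\big)+C(s,y),\qquad y\in\mathbb R^J .$$
By Lemma 3, it satisfies Assumption 1 and is minimized at $0$. The gradient noise is $\pm\sigma$ times a uniformly random coordinate vector of the $y$ block, with a uniformly random sign.

With probability at least $1/2$, all $MKR$ sampled coordinates are distinct. We work on this event. While $s\ge0$, the gradient $\nabla_yF$ is parallel to $y$, so $y$ is supported on coordinates sampled earlier. Each new noise vector is therefore orthogonal to $y$.

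Put $p=\eta(\mu+\lambda)$, so that $p\le\min\{1,\,1.01\,\eta/t\}$. Then
$$\|y_{k+1}\|^2\ge(1-p)^2\|y_k\|^2+\eta^2\sigma^2 .$$
At a late step, whatever the value of $y$ at the start of the round,
$$\|y_k\|^2\ge\eta^2\sigma^2\,\frac{1-e^{-2pk}}{2p}\ge\eta^2\sigma^2\min\Big\{\frac k2,\frac1{4p}\Big\}\ge\frac{\eta t\sigma^2}6\ge d^2 .$$

The first coordinate obeys $s_{k+1}=\gamma s_k+\eta P(s_k,y_k)$, with $P\ge0$. For $s\ge0$ and $\|y\|\ge d$, Lemma 3 and (14) give
$$P\ge\frac{hd}{20}\Big(1-\frac sD\Big)\ge\frac{hd}{20}-\mu s .$$
For $s>D$, the first inequality holds because its right side is negative.

By induction, $s$ stays nonnegative and (13) holds with $b=hd/20$. Lemma 2 now gives
$$\mathbb E\|x_R-x^\star\|^2\ge\frac12\Big(\frac{hd}{160\mu}\Big)^2\gtrsim N^2 .\qquad∎$$

### A.3 Proof of Proposition 3

We may assume $Z>0$. The main difficulty is to move the iterates far from $x^\star$ while keeping every $x_m^\star$ within $\phi_\star$ of it. For this we add a second block $z$. Its force cancels that of $y$ at the local optimum, but $z$ moves too slowly to cancel it during a round.

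**The instances.** Let $u_m=(\cos\frac{2\pi m}M,\sin\frac{2\pi m}M)$, so that $\sum_mu_m=0$. Put
$$\zeta_0=\zeta_\star/40,\qquad d=\zeta_0\min\{1,\eta K\Lambda\}.$$
Choose a switch $\omega\in\{0,1\}$. When $\omega=1$, we require
$$\Lambda\ge100\mu,\qquad\eta K\Lambda\le1. \tag{15}$$

For $y\in\mathbb R^2$, we use one of two couplings:
$$\text{quadratic: }\ C_m(s,y)=\tfrac\lambda2\big\|y-\tfrac h\lambda s\,u_m\big\|^2,\qquad\qquad\text{cone: }\ C_m=C .$$
For a scalar $y$, write $P(s,y)=-\partial_sC_m(s,yu_m)$. This does not depend on $m$. For the quadratic coupling, $P(s,y)=hy-h^2s/\lambda$.

On $\mathbb R\times\mathbb R^2\times\mathbb R^2$, define
$$g_m(s,y,z)=\tfrac\mu2\|(s,y,z)\|^2+\tfrac\Lambda8\|y\|^2+C_m(s,y)+\omega\,C_m(-s,z).$$

If $\omega=1$, let $s^\circ=0$. If $\omega=0$, let $s^\circ\ge0$ solve $\mu s=P(s,\zeta_0)$. Since $P$ is continuous and nonincreasing in $s$, this solution exists and satisfies $s^\circ\le P(0,\zeta_0)/\mu$. Finally, set
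$$x_m^\star=(s^\circ,\zeta_0u_m,\zeta_0u_m),\qquad F_m(x)=g_m(x)-\langle\nabla g_m(x_m^\star),x\rangle .$$

By the choice of $s^\circ$, we have $\nabla g_m(x_m^\star)=(0,G_yu_m,G_zu_m)$, with scalars $G_y,G_z$ that do not depend on $m$. Each coupling contributes between $0$ and $\lambda\zeta_0$ to these scalars. For the quadratic coupling with $\omega=0$, this holds because $\lambda\zeta_0-hs^\circ=\lambda\mu s^\circ/h\ge0$. Writing $a=\mu+\Lambda/4$, we get
$$a\zeta_0\le G_y\le(a+\lambda)\zeta_0,\qquad0\le G_z\le(\mu+\lambda)\zeta_0. \tag{16}$$

**Checking the assumptions.** Both couplings are convex and $\frac32\lambda$-smooth. So $F_m$ is $\mu$-strongly convex, and its smoothness is at most $a+3\lambda\le H$. Since $\nabla g_m(0)=0$ and $\sum_mu_m=0$, we have $x^\star=0$.

With the quadratic coupling, the Hessians are constant and differ by at most $2\sqrt2\,h$. With the cone, they are identical across machines and $(6h/d)$-Lipschitz. So one of the two couplings meets both the $\tau$ and the $Q$ constraints whenever
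$$h\le h_\Lambda:=\min\Big\{\max\Big\{\frac\tau3,\frac{Qd}6\Big\},\ \frac{\sqrt{\mu\Lambda}}{200}\Big\}.$$

Next, $\|x_m^\star-x_n^\star\|\le2\sqrt2\,\zeta_0\le\zeta_\star$. Finally, $\|x_m^\star-x^\star\|^2=(s^\circ)^2+2\zeta_0^2$ and $\zeta_0\le\phi_\star/20$. The $\phi_\star$ constraint therefore holds provided that
$$(s^\circ)^2\le\phi_\star^2/2. \tag{17}$$
We verify (17) when we choose the parameters.

**The dynamics.** Suppose a round starts at $(s,0,0)$. Then machine $m$ visits the points $(s_k,y_ku_m,z_ku_m)$, where the three scalars do not depend on $m$. Since $\sum_mu_m=0$, the next round also starts with $y=z=0$. The first coordinate obeys
$$s_{k+1}=\gamma s_k+\eta\Pi_k,\qquad\Pi_k:=P(s_k,y_k)-\omega P(-s_k,z_k).$$

Let $\mathcal I=[0,\infty)$ for the quadratic coupling and $\mathcal I=[0,D]$ for the cone. We show by induction that $s$ stays in $\mathcal I$ and that (13) holds. Assume $s_0,\dots,s_k\in\mathcal I$.

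*The block $y$.* For $j<k$, both couplings give
$$y_{j+1}\ge\big(1-\eta(a+\lambda)\big)y_j+\eta G_y,\qquad y_j\ge0 .$$
By (16),
$$y_k\ge\frac{G_y}2\min\Big\{\eta k,\frac1{a+\lambda}\Big\}\ge\frac{\zeta_0}8\min\{1,\eta k\Lambda\}. \tag{18}$$
In particular, $y_k\ge d/24$ at late steps. For the cone we also have $y_{j+1}\le(1-\eta a)y_j+\eta G_y$, so
$$y_k\le G_y\min\{\eta k,1/a\}\le2d\le D .$$

*The block $z$.* If $\omega=1$, both couplings give $z_{j+1}\le(z_j)_++\eta G_z$. By (15), (16) and (18),
$$z_k\le\eta k\Lambda\zeta_0/50\le y_k/6 .$$
For the cone, $z_k\ge0$ as well.

*The force.* For the quadratic coupling, (14) gives
$$\Pi_k\ge h(y_k-\omega z_k)-\frac{2h^2}\lambda s_k\ge\frac56hy_k-\mu s_k .$$
For the cone, Lemma 3 and (14) give
$$\frac{hy_k^2}{30d}\le\frac{hy_k^2}d\Big(\frac1{20}-\frac1{72}\Big)\le\Pi_k\le2hd\le\mu D .$$

In both cases, $s_{k+1}\in\mathcal I$ and (13) holds with $b=hd/20000$.

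The server update keeps $s\ge0$ by Lemma 2. For the cone, $s_K\le\rho s_0+(1-\rho)D$, so the updated value is at most $\rho_\beta s_0+(1-\rho_\beta)D\le D$. This closes the induction, and Lemma 2 yields
$$\|x_R-x^\star\|\gtrsim\frac{hd}\mu. \tag{19}$$

**Choosing the parameters.** Put $U=(\tau\delta_\zeta+Q\delta_\zeta^2)/\mu$. Each of the three choices below has $d=\delta_\zeta/40$.

*(a) If $\kappa<100$,* take $\omega=0$, $\Lambda=H$ and $h=h_H$. The local optima have mean $(s^\circ,0,0)$ and variance $2\zeta_0^2$. By (4), $(s^\circ)^2\le200\zeta_0^2\le\phi_\star^2/2$, which is (17). Then (19) gives an error of order at least $\min\{U,\sqrt\kappa\,\delta_\zeta\}\ge Z$.

*(b) If $L\ge100\mu$,* take $\omega=1$, $\Lambda=L$ and $h=h_L$. Here $t=\eta K$ and $\eta KL=\nu$, so (15) holds. Condition (17) holds because $s^\circ=0$. The error is of order at least
$$Z_b:=\min\big\{U,\ \delta_\zeta\sqrt{L/\mu}\big\}.$$

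*(c) If $\eta KH\ge1$,* take $\omega=0$, $\Lambda=H$ and $h=\min\{h_H,\ \mu\phi_\star/(2\zeta_0)\}$. Now $d=\zeta_0$, so both couplings have $P(0,\zeta_0)\le h\zeta_0$. Hence $s^\circ\le\phi_\star/2$, and (17) holds. The error is of order at least
$$Z_c:=\min\big\{U,\ \sqrt\kappa\,\delta_\zeta,\ \phi_\star\big\}.$$

It remains to combine these choices. By (a), we may assume $\kappa\ge100$.

If $\eta KH<1$, then $L=H$, and (b) applies with $Z_b\ge Z$.

If $\eta KH\ge1$, then $L=1/t$ and $\delta_\zeta=\zeta_\star$. There are two cases.

- If $L\ge100\mu$, then both (b) and (c) apply, and $Z\le Z_b+Z_c$.
- If $L<100\mu$, then $\zeta_\star/\sqrt{\mu t}\le10\zeta_\star\le20\phi_\star$, so $Z\le21Z_c$.

In every case, one of the instances has $\|x_R-x^\star\|\gtrsim Z$. ∎
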